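# How Many Covariates Can a Quantile Association Test Condition On?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sample quantile-based contingency (SQUAC) statistic of Xie and Li tests conditional independence by cross-classifying two outcomes according to their fitted regression quantiles. Its theory keeps the number $d$ of active covariates fixed. We ask how large $d$ can be, for this test and for any other. SQUAC can fail when $d$ is of order $n^{1/2}$, but only because of the margins of its table. With the margins removed, it has the null distribution and local power of an oracle whenever $d=o(n^{3/4})$. This holds for every design with leverages $O(d/n)$ and for heterogeneous Lipschitz densities, without sparsity or sample splitting. It also yields false discovery rate (FDR) control for networks of outcomes. The exponent $3/4$ is optimal. In a stratified design with $d\gg n^{3/4}\log n$, no valid test has nontrivial worst-case power against Gaussian correlations of order $n^{-1/2}$. For densities of Hölder smoothness $\kappa\in(1/2,1]$, the optimal exponent is $(2\kappa+1)/(2\kappa+2)$.

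## 1. Introduction

Quantile associations describe the dependence between two outcomes without a parametric model for either. Li, Cheng and Fine (2014) adjusted them for covariates by quantile regression. Xie and Li (2018) summarized the adjusted associations in the SQUAC statistic, derived its chi-square limit, and used it to infer gene co-expression networks. They assumed a fixed number of covariates or, in their sparse extension, a fixed number of nonzero coefficients.

An expression study may need to adjust for many batches, plates or sites, and such effects are not sparse. The number $d$ of covariates then grows with the sample size $n$. This raises a basic question: how many covariates can be adjusted for at no first-order cost?

Existing theory suggests $d=o(n^{1/2})$. The generalised covariance measure (Shah and Peters, 2020) and the quantile-based partial copula test (Petersen and Hansen, 2021) require a product of two estimation errors to be $o(n^{-1/2})$. For dense regressions this product is $d/n$. Bahadur representations in growing dimension (Belloni et al., 2019; Jacobson, Ham and Sherwood, 2026) concern a single fit, as do analyses of coverage bias (Bai et al., 2021; Gibbs, Cherian and Candès, 2025). We know of no result that justifies a table built from two such fits beyond $n^{1/2}$ covariates.

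We show that the answer is $n^{3/4}$, up to a logarithmic factor. Under the null hypothesis the two fits are independent. One may therefore hope that only the product of their biases matters, as in the double cross-fitting of Newey and Robins (2018). A bias of $d/n$ per subject gives the requirement $n(d/n)^2=o(n^{1/2})$. The difficulty is to prove this for discontinuous residual signs, when each fit passes through $d$ observations. We do so through two exact conditional expectation identities.

Section 2 defines the statistic and the testing procedure. Section 3 gives their asymptotic properties, and Section 4 shows that the exponent cannot be improved. Section 5 discusses what remains open. Proofs are in the appendices.

## 2. Method

We write $\|v\|$ for the Euclidean norm, $\|v\|_r$ for the $\ell_r$ norm, and $\|\xi\|_{L^\ell}=(\mathsf E|\xi|^\ell)^{1/\ell}$. The vector of ones is $\mathbf 1$. The standard normal density and distribution function are $\phi$ and $\Phi$.

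All statements are conditional on the design $X\in\mathbb R^{n\times d}$, which has rank $d$ and rows $x_k'$. Let $\mathcal V$ be its column space and $H$ the orthogonal projection onto $\mathcal V$. The maximal leverage is $h=\max_kH_{kk}\ge d/n$. We call the design *balanced* if $h=O(d/n)$.

### 2.1. Centred Quantile Contingency Statistics

The outcome vectors $(Y_{k1},\dots,Y_{kp})$, $k=1,\dots,n$, are independent. Fix levels $0=\tau_0<\tau_1<\dots<\tau_D=1$, with $D\ge2$, and put $\nu_s=\tau_s-\tau_{s-1}$. We assume that the $\tau_s$-quantile of $Y_{ki}$ is

$$Q_{kis}=x_k'\beta_i(\tau_s),\qquad s=1,\dots,D-1. \tag{1}$$

No other feature of the law of $Y_{ki}$ is modelled as a function of $x_k$. The hypothesis $\mathrm H_{0,ij}$ states that $Y_{ki}$ and $Y_{kj}$ are independent for every $k$.

Estimate $\beta_i(\tau_s)$ by minimizing $\sum_k(Y_{ki}-x_k'\beta)(\tau_s-1\{Y_{ki}<x_k'\beta\})$, taking the lexicographically smallest minimizer. Sort each subject's fitted quantiles to obtain $\hat Q_{kis}$. At $s=0$ and $s=D$, true and fitted quantiles are $-\infty$ and $+\infty$. Define

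$$\hat I_{kis}=1\{\hat Q_{ki,s-1}<Y_{ki}\le \hat Q_{kis}\},\qquad I_{kis}=1\{Q_{ki,s-1}<Y_{ki}\le Q_{kis}\}.$$

With cell counts $O_{st}=\sum_k\hat I_{kis}\hat I_{kjt}$, the SQUAC statistic is $T_{ij}=\sum_{s,t}(O_{st}-n\nu_s\nu_t)^2/(n\nu_s\nu_t)$. We study its centred version

$$T^c_{ij}=\sum_{s,t=1}^D\frac{C_{st}^2}{n\nu_s\nu_t},\qquad C_{st}=\sum_{k=1}^n(\hat I_{kis}-\nu_s)(\hat I_{kjt}-\nu_t). \tag{2}$$

The oracle statistic $T^o_{ij}$ is (2) with $I$ in place of $\hat I$.

Let $A_{is}=\sum_k(\hat I_{kis}-\nu_s)$. Then $O_{st}-n\nu_s\nu_t=C_{st}+\nu_tA_{is}+\nu_sA_{jt}$. The rows and columns of $(C_{st})$ sum to zero, and $\sum_sA_{is}=0$. Hence

$$T_{ij}=T^c_{ij}+\sum_s\frac{A_{is}^2}{n\nu_s}+\sum_t\frac{A_{jt}^2}{n\nu_t}. \tag{3}$$

Each of the two terms that we discard involves only one outcome.

### 2.2. False Discovery Rate Control Procedure

Let $\bar\chi$ be the survival function of the square root of a $\chi^2_{(D-1)^2}$ variable. Apply the procedure of Benjamini and Hochberg (1995) at level $\alpha\in(0,1)$ to the $N=p(p-1)/2$ p-values $\bar\chi\{(T^c_{ij})^{1/2}\}$. If it makes $R$ rejections, they are exactly the pairs with p-value at most $\alpha R/N$. The false discovery proportion FDP is the number of rejected true nulls divided by $\max(R,1)$, and $\mathrm{FDR}=\mathsf E(\mathrm{FDP})$.

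## 3. Asymptotic Properties

Let $F_{ki}$ be the distribution function of $Y_{ki}$, and let $J=[\tau_1/4,\,1-(1-\tau_{D-1})/4]$. Call $i$ and $j$ adjacent if $\mathrm H_{0,ij}$ is false, and let $\Delta$ be one plus the maximal degree of this graph. Fix $L\ge1$ and $\kappa\in[0,1]$. We use the following conditions.

**C1.** $Y_{ki}$ has a density $f_{ki}\le L$, and $f_{ki}(y)\ge1/L$ whenever $F_{ki}(y)\in J$.

**C2.** $|f_{ki}(Q_{kis}+y)-f_{ki}(Q_{kis})|\le L|y|^\kappa$ for all $y$ and $1\le s<D$.

**C3.** $h\le(\log n)^{-3}$.

**C4.** $p\to\infty$ and $p\le n^{r_0}$ for a constant $r_0$. Each outcome is independent of the family of all other outcomes not adjacent to it.

Condition C1 requires no moments. Condition C2 with $\kappa=1$ holds for Lipschitz densities, and with $\kappa=0$ it follows from C1. The design enters only through $d$ and $h$, and no convergence rate for the fitted quantiles is assumed. Condition C4 is needed only for multiple testing. It asks for joint independence because pairwise independence does not make the statistics of different pairs uncorrelated.

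Put

$$\bar d=d+\log n,\qquad q_n=dh^\kappa+\log n.$$

**Theorem 1.** *Assume (1), C1–C3 and $\mathrm H_{0,ij}$. For every $A\ge1$ there is a constant $C$, depending only on $A,L,\kappa$ and the levels, such that with probability at least $1-Cn^{-A}$,*

$$\Big|\sqrt{T^c_{ij}}-\sqrt{T^o_{ij}}\Big|\le C\Big\{\frac{q_n}{\sqrt n}+\Big(\frac{\bar d}{n}\Big)^{1/4}\sqrt{\log n}\Big\}.$$

**Corollary 1.** *Assume (1), C1–C3 and $dh^\kappa=o(n^{1/2})$. For a balanced design, the last condition reads*

$$d=o\big(n^{(2\kappa+1)/(2\kappa+2)}\big).$$

*(a) Under $\mathrm H_{0,ij}$, $T^c_{ij}$ converges in distribution to $\chi^2_{(D-1)^2}$.*

*(b) Suppose each pair $(Y_{ki},Y_{kj})$ has a Gaussian copula with correlation $\rho_n$, where $n^{1/2}\rho_n\to c$. Then $T^c_{ij}$ and $T^o_{ij}$ have the same noncentral chi-square limit. Its noncentrality is $c^2\iota^2$, where*

$$\iota=\sum_{s=1}^D\frac{[\phi\{\Phi^{-1}(\tau_{s-1})\}-\phi\{\Phi^{-1}(\tau_s)\}]^2}{\nu_s}>0.$$

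*(c) If $\mathbf 1\in\mathcal V$, then (a) and (b) also hold for Pearson's statistic computed with the observed margins. If in addition $d=o(n^{1/2})$, they hold for $T_{ij}$.*

The proof starts from a property of a single regression quantile. Given the fit and the residual signs, the observations remain independent. This is implicit in the finite-sample theory of Koenker and Bassett (1978). It lets us express both the residual signs and the set of interpolated observations through conditional expectations of independent bounded variables. We deduce that the sign errors behave like a sub-Gaussian vector plus a vector of squared length $O(q_n)$. The inner product of two independent vectors of this kind is then of order $q_n$, up to a negligible fluctuation.

For the network problem, define

$$\gamma_{ij,st}=\frac1n\sum_{k=1}^n\frac{\mathsf E\{(I_{kis}-\nu_s)(I_{kjt}-\nu_t)\}}{(\nu_s\nu_t)^{1/2}}.$$

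**Theorem 2.** *Assume (1), C1–C4 and $dh^\kappa=o\{(n/\log n)^{1/2}\}$. Suppose $\mathsf P(R\ge c_p)\to1$ for a sequence $c_p$ with $\Delta^2=o(c_p)$. Then $\mathrm{FDP}\to\alpha$ in probability and $\mathrm{FDR}\to\alpha$.*

*The condition $\mathsf P(R\ge c_p)\to1$ holds if at least $c_p$ pairs have $\max_{s,t}|\gamma_{ij,st}|\ge M_0(\bar d/n)^{1/2}$, for a sufficiently large constant $M_0$.*

With Lipschitz densities and a balanced design, Theorem 2 allows $d=o\{n^{3/4}(\log n)^{-1/4}\}$.

## 4. Limits in Stratified Designs

Both exponents already appear in a $2\times2$ table.

**Proposition 1.** *Let the covariates be the indicators of $d$ strata of odd size $m$, with $d,m\to\infty$. Take $D=2$ and $\tau_1=1/2$. Let the two outcomes be independent, each continuous and identically distributed within strata. Then*

$$T_{12}=T^c_{12}+2d^2/n\quad\text{almost surely}.$$

*If $d/n^{3/4}\to c<\infty$, then $T^c_{12}$ converges to a $\chi^2_1$ law with noncentrality $c^4$.*

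The first identity is exact at every sample size. For 20 strata of 15 subjects, SQUAC is shifted by $2.67$, while its 5% critical value is $3.84$.

In this example the bias of $T^c_{12}$ is known and could be subtracted. The next theorem shows that no correction works throughout model (1).

Take $d-1$ strata of $m\ge2$ consecutive subjects, and add the covariate $k/n$. The rows of $X$ are then distinct. The design is balanced, since $h\le1/m+3/n$. Let $\mathcal P_0$ consist of all laws of two independent outcomes that satisfy (1), C1 and C2, where $L$ is a sufficiently large constant. Under the alternative $\mathsf P_\mu$, the pairs $(Y_{k1},Y_{k2})$ are bivariate normal, with means $\mu$ that depend only on the stratum and with covariance matrix

$$\begin{pmatrix}1+\rho&\rho\\ \rho&1+\rho\end{pmatrix},\qquad \rho=c\,n^{-1/2}.$$

**Theorem 3.** *Let $\kappa\in(1/2,1]$ and $c>0$ be fixed, and suppose*

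$$\frac{d}{n^{(2\kappa+1)/(2\kappa+2)}\log n}\to\infty.$$

*Then every sequence of tests $\varphi_n$ satisfies*

$$\inf_\mu\mathsf E_\mu\varphi_n\le\sup_{\mathsf P\in\mathcal P_0}\mathsf E_{\mathsf P}\varphi_n+o(1).$$

Below the threshold, Corollary 1(b) shows that the centred test has limiting power near one against these alternatives when $c$ is large. Its power does not depend on $\mu$. Above the threshold, no valid test has worst-case power asymptotically above its level, however large $c$ is.

## 5. Discussion

Using the observed margins of a quantile contingency table raises the admissible number of covariates from $o(n^{1/2})$ to $o(n^{3/4})$. Over balanced designs with Lipschitz densities, no method attains a larger exponent.

A factor $\log n$ separates our upper and lower bounds. The lower bound is proved for one balanced design and for $\kappa>1/2$. We do not claim optimality for rougher densities, and smoother densities may permit further bias correction. The signal condition in Theorem 2 has not been optimized. We also keep $D$ fixed, whereas Xie and Li let it grow slowly.

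## Appendix A. Proofs of the Theorems

Fix $A\ge1$ and let $n$ be large. Generic positive constants $c,C$ depend only on $A,L,\kappa$ and the levels. An event holds *with high probability* (w.h.p.) if it fails with probability at most $Cn^{-A}$.

For $q\ge\log n$, call a random vector $V\in\mathbb R^n$ *$q$-regular* if there is an event $E$, holding w.h.p., such that

$$\|\langle v,V\rangle1_E\|_{L^\ell}\le C\sqrt\ell\,\|v\|\qquad\text{for all }v\in\mathbb R^n,\ \ell\ge q.$$

The following facts are immediate from the definition.

- Regularity is preserved by finite sums, by deterministic matrices of bounded norm, and by changing $q$ by a constant factor.
- If $\|V\|^2\le Cq$ w.h.p., then $V$ is $q$-regular.
- If $|V_k|\le C\tilde V_k$ for all $k$ and $\tilde V$ is $q$-regular, then so is $V$.

Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and put $w(T)=\mathsf E\sup_{v\in T}\langle v,g\rangle$.

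**Lemma 1.** *(a) If $V$ is $q$-regular and $T\subset\mathbb R^n$ is bounded and deterministic, then w.h.p.*

$$\sup_{v\in T}|\langle v,V\rangle|\le C\Big\{w(T)+\sqrt q\,\sup_{v\in T}\|v\|\Big\}.$$

*(b) If $V_1,V_2$ are independent and $q$-regular, and $\|V_2\|\le b$ w.h.p., then $|\langle V_1,V_2\rangle|\le C(q+b\sqrt{\log n})$ w.h.p.*

Lemmas 2–5 concern one outcome and one level $\tau$, before sorting, under C1–C3. Let $\epsilon_k=Y_k-x_k'\beta$ have distribution function $F_k$ and density $f_k$. Then $F_k(0)=\tau$, and the $U_k=F_k(\epsilon_k)$ are independent and uniform. Put

$$z=X(\hat\beta-\beta),\quad u_k=F_k(z_k),\quad \hat I_k=1\{\epsilon_k\le z_k\},\quad I_k=1\{\epsilon_k\le0\}.$$

Let $B=\{k:\epsilon_k=z_k\}$ be the interpolated set, and put $b_k=1\{k\in B\}$ and $\zeta_k=u_k(1-u_k)b_k$. Let $\mathcal F$ be generated by $B$, $(\epsilon_k)_{k\in B}$ and $\hat I$.

**Lemma 2.** *Almost surely $|B|=d$. Given $\mathcal F$, the $U_k$ with $k\notin B$ are independent. They are uniform on $(0,u_k)$ if $\hat I_k=1$, and on $(u_k,1)$ otherwise. With $P(u)=u(1-u)(u-\tau)$,*

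$$W_k:=\mathsf E(1-2U_k\mid\mathcal F)=\hat I_k-u_k-u_kb_k, \tag{A.1}$$

$$Z_k:=\mathsf E\{P'(U_k)\mid\mathcal F\}=(u_k-\tau)W_k+\zeta_k. \tag{A.2}$$

*Both $W$ and $Z$ are $(\log n)$-regular.*

Define

$$\|a\|_*=\frac{\|a\|}{\bar d^{1/2}}+\frac{\|a\|_\infty}{(h\log n)^{1/2}}+\frac{\|a\|_{2+2\kappa}}{q_n^{1/(2+2\kappa)}},\qquad \Psi(r)=\sum_k\min(r_k^2,|r_k|).$$

**Lemma 3.** *If $\zeta$ is $q$-regular with $q\ge q_n$, then w.h.p.*

$$z=a+r,\qquad a,r\in\mathcal V,\qquad \|a\|_*\le C,\qquad\Psi(r)\le Cq. \tag{A.3}$$

**Lemma 4.** *If (A.3) holds w.h.p. with $q_n\le q\le Cn$, then $\zeta$ is $q'$-regular for $q'=q_n+q(h\log n)^{1/2}$.*

**Lemma 5.** *The vector $\hat I-I$ is $q_n$-regular, and $\|\hat I-I\|^2\le C(n\bar d)^{1/2}$ w.h.p. For each fixed $\eta>0$, w.h.p. at most $C_\eta q_n$ subjects have $|z_k|\ge\eta$.*

*Proof of Theorem 1.* By C1, consecutive true quantiles are at least $\min_s\nu_s/L$ apart. By Lemma 5, sorting therefore affects at most $Cq_n$ subjects w.h.p. Put $\delta_{is}=(\hat I_{kis}-I_{kis})_k$. Each cell indicator is a difference of two half-line indicators. Thus $\delta_{is}$ is $q_n$-regular, and w.h.p.

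$$\|\delta_{is}\|_1=\|\delta_{is}\|^2\le C(n\bar d)^{1/2}. \tag{A.4}$$

Let $\xi_{is}=(I_{kis}-\nu_s)_k$. Then

$$C_{st}-\langle\xi_{is},\xi_{jt}\rangle=\langle\delta_{is},\xi_{jt}\rangle+\langle\xi_{is},\delta_{jt}\rangle+\langle\delta_{is},\delta_{jt}\rangle. \tag{A.5}$$

Under $\mathrm H_{0,ij}$, the two vectors in each inner product are independent. Hoeffding's inequality, applied conditionally on the $\delta$ vector, bounds the first two terms by $C(n\bar d)^{1/4}\sqrt{\log n}$ w.h.p. Lemma 1(b) bounds the third by the same quantity plus $Cq_n$. Divide by $(n\nu_s\nu_t)^{1/2}$ and apply the triangle inequality in $\mathbb R^{D^2}$. □

*Proof of Corollary 1.* Since $d^2/n\le dh^\kappa$, we have $d=o(n^{3/4})$, and the bound in Theorem 1 tends to zero. Under the null, the oracle array

$$S_{ij}=\big(\langle\xi_{is},\xi_{jt}\rangle/(n\nu_s\nu_t)^{1/2}\big)_{s,t}$$

is a normalized sum of bounded, centred i.i.d. vectors. Its covariance is $\Sigma\otimes\Sigma$, where $\Sigma=\mathrm{Id}-\sqrt\nu\sqrt\nu'$. As Xie and Li observed, this is a projection of rank $(D-1)^2$. Since $T^o_{ij}=\|S_{ij}\|^2$, part (a) follows.

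For (b), put $N_{ki}=\Phi^{-1}\{F_{ki}(Y_{ki})\}$. Relative to the null law with the same margins, the log likelihood ratio is $cn^{-1/2}\sum_kN_{ki}N_{kj}-c^2/2+o_p(1)$. Contiguity preserves the oracle approximation. By Le Cam's third lemma, the $(s,t)$ entry of $S_{ij}$ has limiting mean

$$c\,\mathsf E(N_{ki}I_{kis})\,\mathsf E(N_{kj}I_{kjt})/(\nu_s\nu_t)^{1/2}.$$

This array lies in the range of $\Sigma\otimes\Sigma$ and has squared length $c^2\iota^2$.

For (c), the optimality condition in the direction $\mathbf 1$ gives $0\le\sum_k\hat I_k-n\tau\le d$ before sorting. Hence $A_{is}=O_p(\bar d)$, and (3) settles the claim for $T_{ij}$. The residuals in Pearson's statistic are $C_{st}-A_{is}A_{jt}/n=C_{st}+o_p(n^{1/2})$. Its denominators are $n\nu_s\nu_t\{1+o_p(1)\}$. □

*Proof of Theorem 2.* We use the second-moment method of Cai and Liu (2016) and Xie and Li (2018). Take $A=2r_0+1$. By Theorem 1 and a union bound,

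$$\max_{(i,j)\text{ null}}\big|(T^c_{ij})^{1/2}-\|S_{ij}\|\big|=o_p\{(\log n)^{-1/2}\}. \tag{A.6}$$

The chi distribution has hazard rate $O(1+x)$. Thus, for $x=O(\sqrt{\log n})$ and $|\varepsilon|\le(\log n)^{-1/2}$,

$$\bar\chi(x+\varepsilon)=\bar\chi(x)\{1+O(|\varepsilon|\sqrt{\log n})\}. \tag{A.7}$$

We use the following case of Zaitsev (1987, Theorem 1.1). Let $S$ be a sum of independent centred vectors of fixed dimension and length at most $b$. Let $S'$ be centred Gaussian with the same covariance. For every Borel set $E$ with $\varepsilon$-neighbourhood $E^\varepsilon$,

$$\mathsf P(S\in E)\le\mathsf P(S'\in E^\varepsilon)+Ce^{-c\varepsilon/b},$$

and the same holds with $S$ and $S'$ exchanged.

Take $b=Cn^{-1/2}$ and $\varepsilon=n^{-1/4}$. For $x=O(\sqrt{\log n})$, each null pair has $\mathsf P(\|S_{ij}\|\ge x)=\bar\chi(x)\{1+O(n^{-1/5})\}$. Two uncorrelated null arrays have joint exceedance probability $\bar\chi(x)^2\{1+O(n^{-1/5})\}$.

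Let $(i,j)$ and $(i',j')$ be null pairs. If $i'$ is neither equal nor adjacent to $i$ or $j$, then C4 makes outcome $i'$ independent of the other three. The arrays $S_{ij}$ and $S_{i'j'}$ are then uncorrelated. The same applies to $j'$. So each null array is correlated with at most $4\Delta^2$ null arrays, itself included.

Let $N_0$ be the number of null pairs. Since $\Delta^2=o(c_p)$ and eventually $c_p\le N$, we have $N_0/N\to1$. Let $V^o(x)$ count the null pairs with $\|S_{ij}\|\ge x$. Then

$$\mathsf E\Big\{\frac{V^o(x)}{N_0\bar\chi(x)}-1\Big\}^2=O\Big(n^{-1/5}+\frac{\Delta^2}{N\bar\chi(x)}\Big).$$

Fix $\eta\in(0,1)$ and choose $x_l\ge0$ with $\bar\chi(x_l)=(1+\eta)^{-l}$. Sum this bound over the $O(\log n)$ points with $N\bar\chi(x_l)\ge\alpha c_p/4$. The sum is $O(n^{-1/5}\log n+\Delta^2/c_p)=o(1)$. By monotonicity, and because $\eta$ is arbitrary, $V^o(x)/\{N\bar\chi(x)\}\to1$ in probability, uniformly over $N\bar\chi(x)\ge\alpha c_p/2$.

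By (A.6) and (A.7), the same holds for the count $V^c(x)$ based on $(T^c_{ij})^{1/2}$, uniformly over $N\bar\chi(x)\ge\alpha c_p$. On $\{R\ge c_p\}$, define $\hat x$ by $N\bar\chi(\hat x)=\alpha R$. Then

$$\mathrm{FDP}=\alpha V^c(\hat x)/\{N\bar\chi(\hat x)\}\to\alpha$$

in probability. Bounded convergence gives the FDR limit.

Finally, (A.4) and (A.5) do not use independence between outcomes. Together with Hoeffding's inequality, they show that with probability tending to one, all pairs satisfy

$$(T^c_{ij})^{1/2}\ge n^{1/2}\max_{s,t}|\gamma_{ij,st}|-C\bar d^{1/2}.$$

For large $M_0$, each of the $c_p$ specified pairs therefore has p-value at most $\alpha/N$ and is rejected. □

*Proof of Proposition 1.* In each stratum, exactly $(m+1)/2$ observations lie at or below the median. Thus $A_{i1}=-A_{i2}=d/2$, and (3) gives the identity.

Next, $T^c_{12}=n^{-1}(\sum_k\sigma_{k1}\sigma_{k2})^2$, where $\sigma_{ki}=2\hat I_{ki1}-1$. The contributions of the strata to the sum are i.i.d. affine functions of a hypergeometric variable. They have mean $1/m$, variance $(m-1/m)^2/(m-1)\sim m$, and fourth central moment $O(m^2)$. Since $d/(m\sqrt n)\to c^2$, Lyapunov's theorem shows that the normalized sum converges to $N(c^2,1)$. □

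*Proof of Theorem 3.* Constants in this proof may also depend on $c$. We perturb both margins with a shared random sign, a device used by Robins et al. (2009). We then restore model (1) with an oscillation that is hidden by the unknown stratum means.

*Step 1: the null laws.* Put $\bar m=m+\log n$ and $\omega^2=16\bar m\log n$. The assumptions on $d$ and $\kappa$ give

$$\sqrt\rho\,\omega^{1+\kappa}\to0,\qquad \bar m^3(\log n)^4/n\to0. \tag{A.8}$$

Define $t_s$ by $\{\Phi(t_s+\sqrt\rho)+\Phi(t_s-\sqrt\rho)\}/2=\tau_s$. Let $K_0(y)=\cos(\omega y)e^{-\bar my^2/2}$. The matrix $(K_0(t_s-t_{s'}))_{s,s'}$ tends to the identity. So there is a function $K(y)=\sum_sc_sK_0(y-t_s)$, with $|c_s|\le C\sqrt\rho$, such that

$$K(t_s)=\{\Phi(t_s+\sqrt\rho)-\Phi(t_s-\sqrt\rho)\}/2.$$

It satisfies

$$|K'(y)|\le C\sqrt\rho\,\omega\sum_se^{-\bar m(y-t_s)^2/4},\qquad |K''(y)|\le C\sqrt\rho\,\omega^2. \tag{A.9}$$

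For $\sigma=\pm1$, let $F_\sigma(y)=\Phi(y-\sigma\sqrt\rho)+\sigma K(y)$ and $\phi_\sigma(y)=\phi(y-\sigma\sqrt\rho)$. By (A.8) and (A.9), $K'/\phi_\sigma\to0$ uniformly, and the $\kappa$-Hölder constant of $K'$ tends to zero. Hence $F_\sigma$ is a distribution function satisfying C1 and C2. Moreover, $F_\sigma(t_s)=\tau_s$ for both signs.

Draw independent symmetric signs $\sigma_k$. Draw an independent $N(0,1)$ mean for each stratum and outcome. Given these, let both errors of subject $k$ be independent with law $F_{\sigma_k}$. Every such conditional law belongs to $\mathcal P_0$.

After averaging over $\sigma_k$, the pair of errors has density

$$\tilde f=f+\psi\otimes K'+K'\otimes\psi+K'\otimes K',$$

where $f=\frac12\sum_\sigma\phi_\sigma\otimes\phi_\sigma$ and $\psi=(\phi_{+1}-\phi_{-1})/2$. Put $\lambda=\tilde f/f-1$, which has mean zero under $f$. We have $f\ge e^{-\rho}\phi\otimes\phi$ and $\int\psi^2/\phi=\sinh\rho$. Also $\int K'^2/\phi\le C\rho\bar m^{1/2}\log n$ by (A.9). Hence

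$$v:=\int\lambda^2f\le C\bar m(\log n)^2/n.$$

*Step 2: one stratum.* Let $\tilde\pi$ and $\pi$ be the densities of one stratum's data under errors $\tilde f$ and $f$, with the two means integrated out. Expand the product of the $m$ factors $1+\lambda$. This gives $\tilde\pi-\pi=R_1+R_2$, where $R_1$ collects the terms linear in $\lambda$. Orthogonality and conditional Jensen give

$$\int R_2^2/\pi\le(1+v)^m-1-mv\le(mv)^2.$$

In a term of $R_1$, fix the signs of the $m-1$ unperturbed subjects. The term then factorizes over the two outcomes, and at least one factor has the form

$$\int K'(y_k-\mu)\prod_{l\ne k}\phi_{\sigma_l}(y_l-\mu)\,\phi(\mu)\,d\mu.$$

The posterior of $\mu$ given the other $m-1$ observations is normal with variance $1/m$. This factor therefore has $L^1$ norm $\int|K'*N(0,1/m)|\le\int|K'*N(0,1/\bar m)|$. Direct integration gives

$$\{K_0*N(0,1/\bar m)\}(y)=2^{-1/2}n^{-4}\cos(\omega y/2)e^{-\bar my^2/4},$$

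so that norm is at most $n^{-3}$. The other factor has $L^1$ norm at most one. Thus $\int|R_1|\le3mn^{-3}$. Splitting according to whether $|R_1|\ge|R_2|$, we obtain

$$\int(\sqrt{\tilde\pi}-\sqrt\pi)^2\le2\int|R_1|+4\int R_2^2/\pi\le6mn^{-3}+4(mv)^2.$$

Squared Hellinger distance is subadditive over the $n/m$ independent strata. The total is at most $C\{n^{-2}+\bar m^3(\log n)^4/n\}$, which tends to zero.

*Step 3: the Gaussian alternative.* Let $f_G$ be the error density under $\mathsf P_\mu$. It is obtained from $f$ by replacing $\sigma$ with a standard normal variable. The identity $\int\phi(y-a)\phi(y-b)/\phi(y)\,dy=e^{ab}$ gives

$$\int\frac{(f-f_G)^2}{\phi\otimes\phi}=\cosh(2\rho)-2e^{2\rho^2}+(1-4\rho^2)^{-1/2}=O(\rho^4).$$

The $n$-fold products are thus at squared Hellinger distance $O(n\rho^4)=o(1)$. Hence a mixture of laws in $\mathcal P_0$ is within total variation $o(1)$ of a mixture of the $\mathsf P_\mu$. Integrating $\varphi_n$ against the two mixtures proves the theorem. □

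## Appendix B. Proofs of the Lemmas

*Proof of Lemma 1.* (a) This is generic chaining started at a coarse level, as in Dirksen (2015). The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) gives sets $T_l\subset T$ with $|T_l|\le2^{2^l}$, and maps $\pi_l:T\to T_l$, such that

$$\sup_{v\in T}\sum_l2^{l/2}\|v-\pi_lv\|\le Cw(T).$$

Choose $l_0$ with $q\le2^{l_0}<2q$. For fixed $y$ and $l\ge l_0$, Markov's inequality gives

$$\mathsf P\big(E\cap\{|\langle y,V\rangle|>C'2^{l/2}\|y\|\}\big)\le(C/C')^{2^l}.$$

Apply this to $T_{l_0}$, and to the at most $4^{2^l}$ increments $\pi_lv-\pi_{l-1}v$ at each level $l>l_0$. For large $C'$, the total failure probability is at most $e^{-Aq}\le n^{-A}$. Summing along each chain proves (a).

(b) Let $\ell=\lceil\log n\rceil$, and define the seminorm $|y|_\circ=\|\langle y,V_2\rangle1\{\|V_2\|\le b\}\|_{L^\ell}$. Then $\mathsf E|g|_\circ\le b\sqrt\ell$. Consider the closed symmetric convex set

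$$\mathcal C=\{y:|y|_\circ\le b\sqrt\ell\}+\{y:\|y\|\le\sqrt q\}.$$

Every $v$ in its polar $T$ satisfies $\|v\|\le q^{-1/2}$ and $\langle v,g\rangle\le|g|_\circ/(b\sqrt\ell)$. Hence $w(T)\le1$. By (a) and the bipolar theorem, $V_1\in C\mathcal C$ w.h.p.

Let $V_1'$ be the Euclidean projection of $V_1$ onto $\{|y|_\circ\le Cb\sqrt\ell\}$, and put $V_1''=V_1-V_1'$. Both are functions of $V_1$, and $\|V_1''\|\le C\sqrt q$ w.h.p. Markov's inequality, conditional on $V_1$, gives $|\langle V_1',V_2\rangle|\le Cb\sqrt\ell$ w.h.p.

Now apply the same argument to the independent pair $(V_2,V_1'')$. It gives $V_2=V_2'+V_2''$ with $|\langle V_2',V_1''\rangle|\le C\sqrt{q\ell}\le Cq$ and $\|V_2''\|\le C\sqrt q$ w.h.p. Finally, $|\langle V_1'',V_2''\rangle|\le Cq$ by Cauchy–Schwarz. □

*Proof of Lemma 2.* The selected minimizer is an extreme point of the compact solution set. Its interpolated rows span $\mathbb R^d$, since otherwise the loss would be locally constant along a line through it. The outcomes have densities, so almost surely no linearly dependent set of rows can be interpolated. Hence $|B|=d$.

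Fix a set $S$ with $X_S$ invertible, and a sign pattern $\sigma$ on its complement. Let $E_{S,\sigma}$ be the event that the residuals from $\beta_S=X_S^{-1}Y_S$ have signs $\sigma$. On this event, the increment of the loss near $\beta_S$ is a function of $\beta-\beta_S$ determined by $(S,\sigma)$. By convexity, that function decides whether $\beta_S$ is the lexicographically smallest minimizer.

The event that the fit has interpolated set $S$ and signs $\sigma$ is therefore either empty or equal to $E_{S,\sigma}$. Given $Y_S$, the latter is a product of half-lines. This proves the claim about the conditional law.

The conditional means are then as follows.

| Position of $\epsilon_k$ | $W_k$ | $Z_k$ |
|---|---|---|
| below $z_k$ | $1-u_k$ | $(1-u_k)(u_k-\tau)$ |
| above $z_k$ | $-u_k$ | $-u_k(u_k-\tau)$ |
| equal to $z_k$ | $1-2u_k$ | $(1-2u_k)(u_k-\tau)+u_k(1-u_k)$ |

This gives (A.1) and (A.2). The variables $1-2U_k$ are independent, bounded and centred, as are the $P'(U_k)$. Regularity follows from Hoeffding's inequality and conditional Jensen. □

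*Proof of Lemma 3.* Let $\Lambda=\operatorname{diag}\{f_k(0)\}$ and $M=X(X'\Lambda X)^{-1}X'$. Then $M^2\preceq L^2H$, and $M\Lambda v=v$ for $v\in\mathcal V$.

*Step 1: the estimating equation.* Optimality gives $\theta\in[0,1]^n$, equal to $\hat I$ off $B$, with $X'(\theta-\tau\mathbf 1)=0$. The $1-\theta_k$ are the regression rank scores of Gutenbrunner and Jurečková (1992). Put

$$e_k=(\theta_k+u_k-1)\,b_k\,1\{u_k\in J\},\qquad G=\theta-\tau\mathbf 1-W-e.$$

Then

$$X'(W+e+G)=0,\qquad |e_k|\le C\zeta_k. \tag{B.1}$$

By (A.1), $G_k=u_k-\tau$ unless $k\in B$ and $u_k\notin J$. In that case $G_k=\theta_k+2u_k-1-\tau$. The definition of $J$ and C1 give two cases.

- If $u_k\in J$, then $G_k=F_k(z_k)-\tau$ and $|z_k|\le L$.
- If $u_k\notin J$, then $G_k$ has the sign of $z_k$, with $c\le|G_k|\le2$ and $|z_k|\ge c$.

Suppose $z_k=a_k+r_k$, with $|a_k|$ below a small constant. In both cases, $G_k-\{F_k(a_k)-\tau\}$ has the sign of $r_k$. Its modulus lies between two constant multiples of $\min(|r_k|,1)$. By C2, $|F_k(a_k)-\tau-\Lambda_{kk}a_k|\le L|a_k|^{1+\kappa}$.

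Use Young's inequality when $|r_k|\le1$, and the smallness of $a_k$ when $|r_k|>1$. For a constant $c_1\in(0,1)$, we obtain

$$r_k(G_k-\Lambda_{kk}a_k)\ge c_1\min(r_k^2,|r_k|)-C|a_k|^{2+2\kappa}, \tag{B.2}$$

$$|G_k-\Lambda_{kk}a_k|+|u_k-\tau-\Lambda_{kk}a_k|\le C\min(|r_k|,1)+C|a_k|^{1+\kappa}. \tag{B.3}$$

*Step 2: the linear term.* The variable $(Mg)_k$ has variance at most $L^2H_{kk}$, and $\sum_kH_{kk}^{1+\kappa}\le dh^\kappa$. Hence $\mathsf E\|Mg\|_*\le C$.

For a unit vector $y$, we have $\|My\|\le L$ and $\|My\|_\infty\le L\sqrt h$. Interpolation and C3 give $\|My\|_*\le C(\log n)^{-1/2}$. Apply Lemma 1(a) to $W$, with $T$ the image under $M$ of the unit ball of the dual norm. This yields $\|MW\|_*\le C$ w.h.p.

*Step 3: the decomposition.* Let $\mathcal K=\{a\in\mathcal V:\|a\|_*\le C_0\}$, with $C_0$ chosen below. Put $S(v)=\sup_{a'\in\mathcal K}\langle v,\Lambda a'\rangle$ and $\Omega=\Psi+S$.

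Let $a$ be the projection of $z$ onto $\mathcal K$ in the inner product $\langle\cdot,\Lambda\cdot\rangle$, and let $r=z-a$. Then $\langle r,\Lambda a\rangle=S(r)$. Also $\|a\|_\infty\le C_0/\log n$, so (B.2) applies for large $n$. If $e_k\ne0$, then $|r_k|\le L+1$. By (B.1), $\langle r,W+e+G\rangle=0$, and so

$$c_1\Omega(r)\le CC_0^{2+2\kappa}q_n+\Xi(r),\qquad \Xi(v):=|\langle v,W\rangle|+C\sum_k\min(|v_k|,1)\,\zeta_k. \tag{B.4}$$

*Step 4: a uniform bound for $\Xi$.* For $v\in\mathcal V$ and any $y$,

$$|\langle v,y\rangle|=|\langle v,\Lambda My\rangle|\le S(v)\|My\|_*/C_0.$$

Let $\mathcal T=\{v\in\mathcal V:\Omega(v)\le\varrho\}$. By Step 2, $w(\mathcal T)\le C\varrho/C_0$, and w.h.p. $\sup_{\mathcal T}|\langle v,W\rangle|\le C\varrho/C_0$.

The map $v\mapsto(\min(|v_k|,1))_k$ is a contraction, so by the Sudakov–Fernique inequality it does not increase $w$. It sends $\mathcal T$ into the ball of radius $\sqrt\varrho$. Lemma 1(a), applied to $\zeta$, now gives w.h.p.

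$$\sup_{\mathcal T}\Xi\le C_1(\varrho/C_0+\sqrt{\varrho q}),$$

where $C_1$ does not depend on $C_0$. Take $C_0=4C_1/c_1$ and $\varrho=(4C_1/c_1)^2q$. The right side is then $c_1\varrho/2$.

For $0<t\le1$ we have $\Omega(tv)\le t\Omega(v)$ and $\Xi(tv)\ge t\,\Xi(v)$. Rescaling into $\mathcal T$ shows that $\Xi(v)\le(c_1/2)\max\{\varrho,\Omega(v)\}$ for all $v\in\mathcal V$. By (B.4), $\Psi(r)\le\Omega(r)\le Cq$. □

*Proof of Lemma 4.* Let $\lambda=(\log n/h)^{1/2}\ge1$. On the event (A.3), at most $Cq/\lambda$ entries of $r$ exceed $\lambda$ in modulus, and each has modulus at most $Cn$. Form $j\in\mathbb Z^n$ by rounding these entries and setting all others to zero. Then $\|r-j\|^2\le\lambda\Psi(r)$. Moreover, $j$ lies in a deterministic set $\mathcal J$ with

$$\log|\mathcal J|\le Cq(\log n)/\lambda\le Cq'.$$

Since $Hr=r$, we can write $z=y+Hj$, where

$$y\in\mathcal Y=\{y\in\mathcal V:\|y\|\le R_0\},\qquad R_0^2=C(\bar d+\lambda q).$$

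Note that $R_0^2h\le Cq'$. Fix a unit vector $v$. For $\xi\in\mathbb R^n$, define

$$\Gamma_j(\xi)=\sup_{y\in\mathcal Y}\Big|\sum_kv_k\xi_k\big[F_k\{y_k+(Hj)_k\}-\tau\big]\Big|.$$

This function is convex and 1-Lipschitz.

Take $\xi_k=1-2U_k$, which are independent and symmetric. The sum at $y=0$ has expected modulus at most one. Subtract it, condition on the $|\xi_k|$, and apply the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) to the $L$-Lipschitz functions $F_k$. This gives

$$\mathsf E\Gamma_j(\xi)\le1+2LR_0\,\mathsf E\|H(v_k\xi_k)_k\|\le1+2LR_0\sqrt h\le C\sqrt{q'}.$$

A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/8}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10). Thus $\|\Gamma_j(\xi)\|_{L^\ell}\le C\sqrt\ell$ for $\ell\ge q'$. Since $W=\mathsf E(\xi\mid\mathcal F)$, conditional Jensen gives the same bound for $\Gamma_j(W)$. Therefore

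$$\Big\|\max_{j\in\mathcal J}\Gamma_j(W)\Big\|_{L^\ell}\le C|\mathcal J|^{1/\ell}\sqrt\ell\le C\sqrt\ell.$$

On the event (A.3), which does not depend on $v$, identity (A.2) gives

$$|\langle v,\zeta\rangle|\le|\langle v,Z\rangle|+\max_{j\in\mathcal J}\Gamma_j(W).$$

As $Z$ is $(\log n)$-regular, the lemma follows. □

*Proof of Lemma 5.* Since $\|\zeta\|^2\le d$, the vector $\zeta$ is $\bar d$-regular. Apply Lemmas 3 and 4 three times in turn. Then $\zeta$ is regular with index at most $3q_n+\bar d(h\log n)^{3/2}$. By C3, this is at most $3q_n+\bar dh\le4q_n$. So $\zeta$ is $q_n$-regular, and (A.3) holds w.h.p. with $q=q_n$. Since $\|a\|_\infty\to0$, the claim about large $|z_k|$ follows.

By (B.3), w.h.p.

$$\|G-\Lambda a\|^2+\|u-\tau\mathbf 1-\Lambda a\|^2\le Cq_n. \tag{B.5}$$

By (B.1), $a=-M\{W+e+(G-\Lambda a)\}$, and each of the three summands is $q_n$-regular. Hence $a$ is $q_n$-regular, and by (B.5) so is $u-\tau\mathbf 1$.

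The vector $(u_kb_k)_k$ is also $q_n$-regular. Indeed, its entries are at most $C\zeta_k$ when $u_k\in J$, and w.h.p. at most $Cq_n$ subjects have $u_k\notin J$. Identity (A.1) now shows that $\hat I-\tau\mathbf 1$ is $q_n$-regular. So is $I-\tau\mathbf 1$, by Hoeffding's inequality, and hence so is $\hat I-I$.

Finally, (A.3) and (B.5) give $\|u-\tau\mathbf 1\|^2\le C\bar d$ w.h.p. By Lemma 2, given $\mathcal F$, the variables $|\hat I_k-I_k|$ with $k\notin B$ are independent Bernoulli variables with means at most $C|u_k-\tau|$. Conditional Hoeffding and Cauchy–Schwarz give, w.h.p.,

$$\|\hat I-I\|^2\le d+C\sqrt n\,\|u-\tau\mathbf 1\|+C\sqrt{n\log n}\le C(n\bar d)^{1/2}.\qquad\square$$
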